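# Fitting Two Rules Takes Almost Polynomially Many: Hardness Results for Decision Committees, Halfspace Votes, and DNF

Claude

*Autonomous unpublished manuscript*

## Abstract

A voting classifier is easy to read when it has few rules. Nock (2002) proved that finding a smallest decision committee consistent with a sample is NP-hard, even for samples labeled by a monotone DNF. His reduction separates two rules from three, and later work separates two from any constant. We separate two rules from $g(n)=n^{1/(\log\log n)^{O(1)}}$, where $n$ is the number of variables. On samples labeled by a two-term monotone DNF, it is NP-hard to exceed accuracy $1/2+1/g(n)$ with any Boolean function of $g(n)$ monomials. Under randomized reductions, the same holds for halfspaces. For DNF-shaped committees we obtain a polynomial gap: it is NP-hard to fit a $k$-term DNF with $n^{c(k-1)}$ terms, for an absolute constant $c>0$. This is optimal up to the value of $c$.

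## 1. Introduction

Ensemble methods often return far more rules than a user can inspect. Sometimes the data require this. In other cases a small accurate classifier exists, and the induction algorithm fails to find it. This paper asks how much size an efficient algorithm must concede in the second situation.

Nock (2002) studied this question for decision committees (DC), which are weighted votes of conjunctive rules. He showed that exact minimization is NP-hard for the number of literals, for the number of nodes in a vote of decision trees, and for the number of rules. The last result, his Theorem 3, already applies to samples labeled by two monotone monomials. It does not exclude an algorithm that always fits such samples with three rules.

Stronger statements come from the study of DNF learning. Pitt and Valiant (1988) proved that $k$-term DNF is hard to learn properly. Alekhnovich, Braverman, Feldman, Klivans, and Pitassi (2008) showed that two terms are hard to learn with any constant number of terms, and Khot and Saket (2008) extended this to accuracy $1/2+\varepsilon$. The strongest result of this kind that we know is due to Ghoshal and Saket (2021). It rules out every function of a constant number of halfspaces, for every constant $\varepsilon$.

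Other lower bounds concern targets whose size grows with $n$. They include the NP-hardness of learning general DNF by unions of halfspaces (Alekhnovich et al., 2008), the NP-hardness of learning programs (Hirahara, 2022), and representation-independent results under average-case assumptions (Daniely & Shalev-Shwartz, 2016).

On the positive side, Blum and Singh (1990) fit any $k$-term DNF with $O(n^{k-1})$ terms. For two rules, the known bounds on the size needed by an efficient algorithm were therefore an arbitrary constant from below and $O(n)$ from above.

## 2. Our Contribution

Our main result, Theorem 1, raises the lower bound to $g(n)=n^{1/(\log\log n)^{O(1)}}$, and lowers the excluded advantage over random guessing to $1/g(n)$. The reduction is deterministic and takes polynomial time. The table lists this result and its companions.

| Theorem | Target rules | Classifiers ruled out | Accuracy | Assumption |
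|---|---|---|---|---|
| 1 | 2 | functions of $g(n)$ monomials | $>\frac12+\frac1{g(n)}$ | P $\ne$ NP |
| 2 | 2 | functions of $g(n)$ halfspaces | $>\frac12+\frac1{g(n)}$ | RP $\ne$ NP |
| 3 | 2 | functions of $n^{o(1)}$ monomials | $>\frac12+n^{-o(1)}$ | Gap-ETH |
| 4(i) | $(\log\log n)^{O(1)}$ | DC with polynomially many rules | 1 | RP $\ne$ NP |
| 4(ii) | $k$ | DC with $n^{ck}$ rules | 1 | RP $\ne$ NP, Sliding Scale Conjecture |
| 5 | $k$ | DNF with $n^{c(k-1)}$ terms | 1 | P $\ne$ NP |

Several ingredients are borrowed. Indexing variables by the accepting views of a verifier goes back to Feige et al. (1996), and rounding short lists to an assignment is standard (see Dinur & Safra, 2004). Hirahara (2022) used the low-error PCP of Dinur, Harsha, and Kindler (2015) to prove hardness of learning. The use of two groups of variables, one for each target monomial, is taken from Khot and Saket (2008) and Ghoshal and Saket (2021). The latter paper also supplies the duplication of variables and the Littlewood–Offord argument in Theorem 2.

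The new step is a construction in which one group of variables tests many proof positions at a low rate, while the other repairs the rare errors that this test causes. It accepts constraints of any arity and needs only pairwise independence. This keeps the sample polynomial while the gap grows.

Section 3 fixes notation and Section 4 states the results. Their proofs are collected in Appendix A.

## 3. Decision Committees

An observation is a point $o\in\{0,1\}^n$. A learning sample $LS$ is a list of observations labeled "+" or "−", with repetitions allowed. The *accuracy* of a classifier is the fraction of the list that it labels correctly. It is *consistent* if its accuracy is 1.

A monomial is a conjunction of literals, and it is *monotone* if none of them is negated. With two classes, a decision committee amounts to monomials $t_1,\dots,t_s$, real weights $\Delta_1,\dots,\Delta_s$, and a default class. Here $\Delta_i$ is the difference between the votes of rule $i$ for the two classes. The committee predicts the sign of
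$$\sum_{i=1}^s\Delta_i\,t_i(o),$$
and uses the default class when the sum is zero. It is *DNF-shaped* if all weights are nonnegative and the default class is "−". It then computes a disjunction of at most $s$ monomials. Conversely, a $k$-term DNF is a committee with $k$ rules and votes in $\{-1,0,+1\}$.

A halfspace is a predicate $\sum_i c_io_i\ge\theta$ with real coefficients. Logarithms are in base 2, and randomized reductions have bounded error.

For comparison with our lower bounds, we recall why the following holds.

**Proposition 1** (Blum & Singh, 1990) *For fixed $k$, a sample consistent with a $k$-term DNF can be fitted in polynomial time by a DNF with at most $(2n+1)^{k-1}$ terms.*

**Proof:** Call a monomial safe if no negative example satisfies it. The closure of a set of observations is the conjunction of all literals true on the whole set. To cover a set $X$ of positive examples with parameter 1, return its closure, and fail if it is unsafe. With parameter $k>1$, recurse with parameter $k-1$, for each literal, on the members of $X$ that falsify it. Keep the outputs of the successful calls. Then add the closure of the uncovered examples, and fail if it is unsafe.

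Suppose that $k$ safe monomials cover $X$. By induction, the call succeeds for every literal occurring in one of them. The uncovered examples satisfy all these literals, so their closure is safe. The number of terms obeys $s_k\le 2ns_{k-1}+1$. □

## 4. Building Moderately Small Decision Committees is Hard

### 4.1 The Target Has Two Rules

**Theorem 1** *There is a constant $\gamma$ such that, with $g(n)=n^{1/(\log\log n)^\gamma}$, it is NP-hard to distinguish the following cases for a sample $LS$ over $n$ variables.*

- *(Yes) $LS$ is consistent with a disjunction of two monotone monomials. The first monomial alone has accuracy at least $1-1/g(n)$.*
- *(No) Every Boolean function of at most $g(n)$ monomials has accuracy at most $1/2+1/g(n)$.*

**Proof:** Given in Appendix A. □

The No case covers committees with $g(n)$ rules and arbitrary weights, decision lists with $g(n)$ rules, and votes of decision trees with $g(n)$ leaves in total. The function $g$ eventually exceeds $2^{(\log n)^{1-\varepsilon}}$ for every $\varepsilon>0$. More expressive rules do not help.

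**Theorem 2** *Under randomized reductions, Theorem 1 remains true with "halfspaces" in place of "monomials" in the No case.*

**Proof:** Given in Appendix A. □

A PAC learner can be run on the uniform distribution over $LS$. Hence, unless RP = NP, two-term DNF cannot be learned in polynomial time to accuracy above $1/2+1/g(n)$ by efficiently evaluable functions of $g(n)$ halfspaces.

A stronger assumption gives a polynomial bound. We use Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017) in its bounded-occurrence form. It asserts that there are constants $\alpha>0$ and $D$ with the following property. For 3CNF formulas on $N$ variables, each occurring in at most $D$ clauses, no algorithm running in time $O(2^{\alpha N})$ distinguishes satisfiable formulas from those in which every assignment falsifies at least $\alpha N$ clauses.

**Theorem 3** *Assume Gap-ETH. For every $C$ there is $c>0$ such that the problem of Theorem 1, with $n^c$ in place of $g(n)$, cannot be solved in time $O((n|LS|)^C)$.*

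**Proof:** Given in Appendix A. □

Under this assumption, every polynomial-time algorithm needs $n^{\Omega(1)}$ rules on some two-rule samples, while $2n+1$ rules always suffice.

### 4.2 The Target Has More Rules

The Sliding Scale Conjecture (Bellare, Goldwasser, Lund, & Russell, 1993) implies that NP has PCPs with logarithmic randomness, a constant number of queries, a polynomial alphabet, perfect completeness, and polynomially small error. We use only this consequence.

**Theorem 4** *The following problems are NP-hard under randomized reductions.*

*(i) For an absolute constant $\gamma'$ and any constant $C$: distinguish samples consistent with a monotone DNF of at most $(\log\log n)^{\gamma'}$ terms from samples on which every consistent DC has more than $n^C$ rules.*

*(ii) Assuming the Sliding Scale Conjecture, for an absolute constant $c>0$ and any fixed $k\ge2$: distinguish samples consistent with a monotone $k$-term DNF from samples on which every consistent DC has more than $n^{ck}$ rules.*

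**Proof:** Given in Appendix A. □

The DNF built for part (i) uses each variable at most once. It therefore has at most $n$ literals and is a vote of decision trees with $O(n)$ nodes. Conversely, a vote of trees is a DC with one rule per leaf. So, unless RP = NP, none of the three minimization problems of Nock (2002) can be approximated within any polynomial in $n$.

### 4.3 The Committee is DNF-Shaped

Here we obtain the right order of the exponent from NP-hardness alone.

**Theorem 5** *There is $c>0$ such that, for every fixed $k\ge2$, it is NP-hard to distinguish samples consistent with a monotone $k$-term DNF from samples on which every consistent DNF has more than $n^{c(k-1)}$ terms.*

**Proof:** Given in Appendix A. □

By Proposition 1, the constant $c$ cannot exceed 1 unless P = NP.

## 5. Conclusion

Even when two rules explain the data perfectly, an efficient algorithm may need almost polynomially many rules to do noticeably better than a coin. For DNF-shaped committees, the number of rules needed to fit a $k$-rule target efficiently is $n^{\Theta(k)}$. For general committees and a fixed number of target rules, we obtain polynomial lower bounds only under Gap-ETH or the Sliding Scale Conjecture. Deriving them from P $\ne$ NP remains open.

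# Appendix A

All our reductions start from the following problem.

- **Name:** "Gap Constraint Satisfaction", with arity $q$ and error $\delta$.
- **Instance:** A system $\Psi$ with a set $V$ of positions, an alphabet $\Sigma$, and a list $W$ of constraints. Each $w\in W$ has a scope $V_w\subseteq V$ of size at most $q$ and an explicit list $A_w\subseteq\Sigma^{V_w}$ of accepted assignments.
- **Question:** Let $\mathrm{val}(\Psi)$ be the largest fraction of constraints satisfied by an assignment $V\to\Sigma$. Is $\mathrm{val}(\Psi)=1$, or is $\mathrm{val}(\Psi)\le\delta$?

Satisfiability instances of size $N$ reduce to this problem in deterministic polynomial time with either of the following sets of parameters.

**Fact 1** (Dinur, Harsha, & Kindler, 2015, Theorem 5.1) *One can take $q=O(\log\log N)$ and $\delta=N^{-1/(\log\log N)^{c_1}}$, for a constant $c_1$.*

Their verifier uses $O(\log N)$ random bits and answers of $O(\log N)$ bits. It is projective, meaning that the first answer of an accepting view determines the others. The lists $A_w$ therefore have polynomial size.

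**Fact 2** (Dinur, Fischer, Kindler, Raz, & Safra, 2011; see Dinur et al., 2015, Theorem 1.5) *One can take $q=O(1)$, $\delta=2^{-\sqrt{\log N}}$, and $|\Sigma|\le\delta^{-O(1)}$.*

Throughout, $N$ is sufficiently large. If some $A_w$ is empty, the system is unsatisfiable, and our reductions output one observation with both labels. So we assume that every $A_w$ is nonempty. In Facts 1 and 2 we also assume $|W|\ge N$, by repeating all constraints equally often.

We shall twice use the following *rounding bound*. Suppose that each position $v$ has a list $\Lambda(v)$ of at most $\ell$ symbols. Then
$$\Pr_{w\in W}\big[\exists a\in A_w\ \ \forall v\in V_w:\ a(v)\in\Lambda(v)\big]\le \ell^q\,\mathrm{val}(\Psi).\tag{1}$$
Indeed, drawing a symbol uniformly from each nonempty list satisfies every constraint counted on the left with probability at least $\ell^{-q}$.

## Proof of Theorem 1

A Boolean function *separates* two observations if it takes different values on them.

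**Lemma 1** *Let $\Psi$ have arity $q$, let $P$ be a power of two, and put $\eta=(q+2)/P$. In time polynomial in $P$ and the size of $\Psi$, one can list pairs $(o^+,o^-)$ of observations over $n=2\sum_w|A_w|$ variables, with $o^-\le o^+$ coordinatewise, such that the following hold for a uniformly chosen pair.*

*If $\mathrm{val}(\Psi)=1$:*

*(a) There are monotone monomials $t_1,t_2$ such that $t_1\vee t_2$ is true on every $o^+$ and false on every $o^-$. Moreover, $\Pr[t_1(o^+)=0]\le\eta$.*

*If $\mathrm{val}(\Psi)\le P^{-2q-1}$:*

*(b) Let $\tau$ be any real function on the variables. With probability at least $1-\eta$, some variable $u^*$ equal to 0 in $o^+$ has $\tau(u^*)\ge\tau(u)$ for every variable $u$ on which $o^+$ and $o^-$ differ.*

*(c) Every monomial separates the pair with probability at most $\eta$.*

**Proof:** There are two variables $x_{w,a}$ and $y_{w,a}$ for each $w\in W$ and $a\in A_w$.

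Embed $\Sigma$ in the smallest field $F$ of characteristic two with $|F|\ge\max(|\Sigma|,P)$. Fix $F_0\subseteq F$ of size $|F|/P$. For uniform $\lambda,\mu\in F$, let
$$S=\{s\in\Sigma:\lambda s+\mu\in F_0\}.$$
The events $s\in S$ are pairwise independent and have probability $1/P$. By Chebyshev's inequality,
$$\Pr[S\cap\Lambda=\emptyset]\le P/|\Lambda|\qquad\text{for every nonempty }\Lambda\subseteq\Sigma.\tag{2}$$

We list one pair for each triple $(w,\lambda,\mu)$. Say that $(w',a')$ is *marked* if $a'(v)\in S$ for some $v\in V_w\cap V_{w'}$.

- In $o^+$, the variable $x_{w',a'}$ is 0 exactly when $(w',a')$ is marked. The variable $y_{w',a'}$ is 0 exactly when $w'=w$ and $(w,a')$ is not marked.
- We obtain $o^-$ from $o^+$ by setting $x_{w,a}=y_{w,a}=0$ for all $a\in A_w$.

*Part (a).* Let $\sigma$ satisfy $\Psi$, and let $\sigma_{w'}$ be its restriction to $V_{w'}$. Put
$$t_1=\bigwedge_{w'\in W}x_{w',\sigma_{w'}},\qquad t_2=\bigwedge_{w'\in W}y_{w',\sigma_{w'}}.$$
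Both are false on $o^-$. If $\sigma(v)\notin S$ for all $v\in V_w$, then no $(w',\sigma_{w'})$ is marked, and $t_1(o^+)=1$. This happens with probability at least $1-q/P$. Otherwise $(w,\sigma_w)$ is marked, and $t_2(o^+)=1$.

*Part (b).* The two observations differ only on variables indexed by $w$. We treat the two groups in turn. All ties below are broken in advance.

Let $a_w\in A_w$ maximize $\tau(y_{w,a})$. With probability at least $1-q/P$, the pair $(w,a_w)$ is not marked. In that case $y_{w,a_w}$ is 0 in $o^+$, and its $\tau$-value is at least that of every $y_{w,a}$.

Let $b_w\in A_w$ maximize $\tau(x_{w,a})$. For a position $v$ and a symbol $s$, define
$$\tau(v,s)=\max\{\tau(x_{w',a'}):\ v\in V_{w'},\ a'(v)=s\},$$
with $\max\emptyset=-\infty$. Let $\Lambda(v)$ consist of the $P^2$ symbols with the largest values of $\tau(v,\cdot)$, or of all symbols if there are fewer. By (1), the fraction of constraints $w$ with $b_w(v)\in\Lambda(v)$ for all $v\in V_w$ is at most $P^{2q}P^{-2q-1}=1/P$.

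For any other $w$, fix $v\in V_w$ with $b_w(v)\notin\Lambda(v)$. Then $|\Lambda(v)|=P^2$. By (2), with probability at least $1-1/P$ there is a symbol $s\in S\cap\Lambda(v)$. It satisfies
$$\tau(v,s)\ge\tau(v,b_w(v))\ge\tau(x_{w,b_w}).$$
Take a variable $x_{w',a'}$ attaining $\tau(v,s)$. Since $v\in V_w\cap V_{w'}$ and $a'(v)=s\in S$, this variable is 0 in $o^+$. Its $\tau$-value is at least that of every $x_{w,a}$.

Except with probability $(q+2)/P$, we have found a variable in each group. Let $u^*$ be the one with the larger $\tau$-value.

*Part (c).* Suppose first that $t$ contains the negation of $x_{w',a'}$ or of $y_{w',a'}$. If $t$ separates the pair, this variable is 0 in one of the two observations. Then $w=w'$, or $a'$ takes a value in $S$. The probability of this is at most $1/|W|+q/P$. Since $1/|W|\le\mathrm{val}(\Psi)\le1/P$, it is at most $\eta$.

Suppose now that $t$ is monotone, and let $\tau$ be the indicator function of its variables. Separation means that $t(o^+)=1$ and $t(o^-)=0$. Then every variable equal to 0 in $o^+$ has $\tau$-value 0, while the observations differ on a variable of $\tau$-value 1. By (b), this has probability at most $\eta$. □

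Apply Lemma 1 to the system of Fact 1, with $P$ a power of two within a constant factor of $N^{1/(\log\log N)^{c_1+2}}$. Since $q=O(\log\log N)$, we have $\delta\le P^{-2q-1}$ and
$$\eta\le N^{-1/(\log\log N)^{c_1+3}}.\tag{3}$$
Set $\gamma=c_1+4$. As $N\le n\le N^{O(1)}$, we get $g(n)^2\eta=o(1)$.

Let $LS$ contain, for each pair, $o^+$ labeled "+" and $o^-$ labeled "−". Part (a) gives the Yes case. In the No case, a function of $s$ monomials separates a pair only if one of these monomials does. By (c), it separates at most a fraction $s\eta$ of the pairs. On every other pair it makes exactly one error. Its accuracy is thus at most $1/2+s\eta/2$, which is at most $1/2+1/g(n)$ for $s\le g(n)$. □

## Proof of Theorem 2

Start from the pairs just constructed. Put $M=(2nP)^2$ and $Q=nMP$. Replace each variable $u$ by a *bundle* of $Q$ variables, for a total of $n'=nQ$. Draw a pair $(o^+,o^-)$ uniformly, and expand it independently in each bundle as follows.

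- If $u$ is 1 in both observations, its bundle is all ones in both.
- If $u$ is 0 in both, draw a uniform string other than the all-ones string and use it in both.
- If $u$ is 1 in $o^+$ and 0 in $o^-$, its bundle is all ones in the positive observation. In the negative observation it has a single zero, at a uniform coordinate.

The conjunction of a bundle always equals the original variable. So Lemma 1(a) carries over.

In the No case, fix a halfspace. Let $\tau(u)$ be the $M$th largest absolute value of its coefficients in the bundle of $u$. Except with probability $\eta$, the pair has a variable $u^*$ as in Lemma 1(b). A single zero placed in the bundle of $u$ meets a coefficient of absolute value above $\tau(u)$ with probability at most $M/Q$. Hence, except with a further probability $nM/Q=1/P$, the values of the linear form on the two expanded observations differ by at most $n\tau(u^*)$.

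Assume that both events hold, and fix every random choice except the string in the bundle of $u^*$. Neither event depends on this string. If $\tau(u^*)=0$, there is no separation. Otherwise, separation requires the contribution of this bundle to lie in a fixed half-open interval of length at most $n\tau(u^*)$.

We use the Littlewood–Offord inequality of Erdős (1945). If at least $M$ coefficients of a linear form have absolute value at least $\tau>0$, then on uniform bits the form lies in any given half-open interval of length $\tau$ with probability at most $M^{-1/2}$. Excluding the all-ones string at most doubles this probability. The conditional probability of separation is therefore at most $2n/\sqrt M=1/P$. Altogether, the halfspace separates the expanded pair with probability at most $\eta+2/P\le2\eta$.

Let $LS$ consist of $m=\lceil3n'^2/\eta\rceil$ independent expanded pairs. By the Chernoff bound, a fixed halfspace separates more than $4\eta m$ of them with probability at most $e^{-2\eta m/3}\le e^{-2n'^2}$. There are at most $2^{n'^2}$ halfspaces on $\{0,1\}^{n'}$, so with high probability none does. A function of $s$ halfspaces then has accuracy at most $1/2+2s\eta$.

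In the Yes case, the same Chernoff bound shows that $t_1$ errs on at most $4\eta m$ examples with high probability. Since $N\le n'\le N^{O(1)}$, we again have $g(n')^2\eta=o(1)$, and the theorem follows. □

## Proof of Theorem 3

We apply Lemma 1 to a birthday repetition (Aaronson, Impagliazzo, & Moshkovitz, 2014; Manurangsi & Raghavendra, 2017). For completeness we prove the weak bound that we need, by counting bicliques in the manner of Manurangsi (2017).

Take a formula as in Gap-ETH and a constant $B\ge2$. Split its clauses, and separately its variables, into parts of size at most $B$, using at most $(D+1)N/B+2$ parts in all. A *clause selection* picks one clause from each part of clauses. A *variable selection* is defined likewise.

The positions of $\Psi$ are the selections, and a symbol assigns truth values to the variables involved in a selection. There is one constraint for each pair of a clause selection and a variable selection. It requires that the selected clauses be satisfied and that the two symbols agree on shared variables. The system has arity 2 and size $2^{O(N\log B/B)}$, where the implied constant depends only on $D$. It has value 1 if the formula is satisfiable.

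Suppose instead that every truth assignment falsifies at least $\alpha N$ clauses. Fix an optimal assignment of $\Psi$, and draw $J$ selections of each kind independently. By two applications of Jensen's inequality, all $J^2$ constraints between them hold with probability at least $\mathrm{val}(\Psi)^{J^2}$.

When they all hold, give each selected variable its value in one of the variable selections containing it. This satisfies every selected clause whose variables are all selected. Call a part *incomplete* if one of its members is never selected. An incomplete part accounts for at most $DB$ falsified clauses, so at least $\alpha N/(DB)$ parts are incomplete.

Parts are incomplete independently, each with probability at most $B(1-1/B)^J$. For a large enough constant $J\ge B$, it follows that
$$\mathrm{val}(\Psi)^{J^2}\le2^{(D+1)N+2}\big(B(1-1/B)^J\big)^{\alpha N/(DB)}\le2^{-N}.$$

Lemma 1 now applies with $q=2$ and $P=2^{\lfloor N/(5J^2)\rfloor}\le 2^{N/B}$. It builds a sample in time $2^{O(N\log B/B)}$. Given $C$, choose $B$ so that this time and $(n|LS|)^C$ are at most $2^{\alpha N/2}$, and so that $n\le2^N$. With $c=1/(11J^2)$ we have $n^{2c}\eta=o(1)$. As in Theorem 1, the sample satisfies the Yes or the No condition with $n^c$ in place of $g(n)$. An algorithm with the stated running time would contradict Gap-ETH. □

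## Proof of Theorem 4

Let $k=2d$, $M=8k+1$, and $r=Md^2$. A *pattern* is a matrix $b\in\{0,1\}^{k\times r}$. It is *negative* if all its rows are nonzero, and *positive* if at most $d$ of its rows are nonzero.

The next lemma is a gapped form of the bound of Minsky and Papert (1969), of the kind proved by Bouland et al. (2017). We give a direct proof, with interpolation nodes in the style of Špalek (2008).

**Lemma 2** *There are distributions $\mu_+$ on positive patterns and $\mu_-$ on negative patterns under which every real polynomial of degree at most $d$ has the same expectation.*

**Proof:** On the $d+2$ nodes $0,1,M,4M,\dots,d^2M$, let $\psi(u)$ be proportional to $\prod_{u'\ne u}(u-u')^{-1}$, with $\psi(0)=1$. By Lagrange interpolation, $\sum_u\psi(u)f(u)=0$ whenever $\deg f\le d$. We have $\psi(1)<0$. Using
$$\prod_{1\le j\le d,\ j\ne i}|i^2-j^2|=\frac{(d-i)!\,(d+i)!}{2i^2},$$
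we also find, for $1\le i\le d$,
$$|\psi(Mi^2)|=\frac{2\,(d!)^2}{(Mi^2-1)(d-i)!\,(d+i)!}\le\frac{2}{(M-1)i^2}.$$
These values sum to at most $4/(M-1)=1/(2k)$.

The positive and negative parts of $\psi$ have equal mass. Normalize them, and spread the mass of each node $u$ uniformly over the rows of Hamming weight $u$. This gives distributions $\nu_+$ and $\nu_-$ on $\{0,1\}^r$. They have the same moments up to degree $d$, because a product of $j$ distinct coordinates has mean $\binom uj/\binom rj$ at weight $u$. A row is nonzero with probability at most $1/(2k)$ under $\nu_+$, and with probability 1 under $\nu_-$.

Take a field $K$ with $k\le|K|\le2k$. Let $\nu$ be the mixture of $\nu_+$ and $\nu_-$ under which a row is nonzero with probability exactly $1/|K|$. It has the same moments up to degree $d$ as $\nu_-$.

Under $\mu_-$, draw the rows independently from $\nu_-$. For $\mu_+$, index the rows by distinct elements of $K$ and draw a uniform monic polynomial of degree $d$ over $K$. Draw the rows indexed by its roots independently from $\nu$ conditioned on being nonzero, and set the other rows to zero. At most $d$ rows are nonzero. The values of the polynomial at any $d$ points are independent and uniform, so any $d$ rows are independent with law $\nu$. A product of at most $d$ entries involves at most $d$ rows, which proves the lemma. □

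Take $kr$ disjoint copies of the variables of Lemma 1, one for each cell $(j,i)$ of a pattern. Let $n$ now denote the total number of variables. A *configuration* $\omega$ picks an independent uniform pair $(o^+_{ji},o^-_{ji})$ for each cell. The observation $o(\omega,b)$ uses $o^-_{ji}$ in the cells where $b_{ji}=1$, and $o^+_{ji}$ in the others.

Put $\rho=(kr\eta)^d$, and let $m\le1/(10\rho)$ be a positive integer. Draw $m$ independent configurations. For each of them and each positive or negative pattern $b$, include $o(\omega,b)$ in $LS$ with the label of $b$.

• Suppose that $\mathrm{val}(\Psi)=1$. Let $T_j$ be the conjunction of the $r$ copies of $t_1$ in row $j$. Every $T_j$ is false on every negative example. Call row $j$ *spoiled* in $\omega$ if $t_1(o^+_{ji})=0$ for some $i$. At least $d$ rows are spoiled with probability at most $\binom kd(r\eta)^d\le\rho$. So, with probability at least $9/10$, every drawn configuration has fewer than $d$ spoiled rows. A positive pattern has at least $d$ zero rows, and one of them is then unspoiled. Hence $T_1\vee\dots\vee T_k$ is consistent.

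• Suppose that $\mathrm{val}(\Psi)\le P^{-2q-1}$. A monomial is a conjunction of one monomial per cell. Call it *heavy* for $\omega$ if at least $d$ of these separate the pairs of their cells. By Lemma 1(c) and independence, this has probability at most $\binom{kr}d\eta^d\le\rho$. A fixed monomial is thus heavy for at least $n$ of the drawn configurations with probability at most $(m\rho)^n\le10^{-n}$. There are $3^n$ satisfiable monomials, and the others can be deleted from a committee. So, with high probability, each monomial is heavy for fewer than $n$ configurations.

Consider then a DC with at most $m/n$ rules. For some drawn $\omega$, none of its monomials is heavy. On $o(\omega,b)$, each monomial depends on fewer than $d$ entries of $b$, so the total vote is a polynomial of degree below $d$ in $b$. Consistency would make it nonnegative on positive patterns and nonpositive on negative patterns, with strict inequality on the class that is not the default. This contradicts Lemma 2. Every consistent DC therefore has more than $m/n$ rules.

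For part (i), use the parameters of Theorem 1 and $d=\lceil(\log\log N)^{c_1+5}\rceil$. By (3), $\rho\le N^{-\log\log N}$, so we may take $m=\lceil n^{C+1}\rceil$. There are $2^{O(k^4)}=N^{o(1)}$ patterns, so the reduction is polynomial. We can take $\gamma'=c_1+6$.

For part (ii), the conjecture allows $q=O(1)$ and $P=N^{\Omega(1)}$. There is then an absolute constant $a\in(0,1]$ such that $kr\eta\le n^{-a}$ for every fixed $k$ and all large $N$. If $k\ge12/a$, run the construction with $d=\lfloor k/2\rfloor\ge k/3$ and $m=\lfloor n^{ad}/10\rfloor$. This gives $m/n\ge n^{ad-2}\ge n^{ak/6}$. If $k<12/a$, the sample of Lemma 1 itself requires at least $1/\eta\ge n^a$ rules. In both cases $c=a^2/13$ works. □

## Proof of Theorem 5

Take $\Psi$ from Fact 2. By powering an explicit constant-degree expander, build a regular graph on $W$ of degree $\delta^{-O(1)}$ whose nontrivial normalized eigenvalues have absolute value at most $\sqrt\delta$. A random walk of $L$ steps stays in a set of density $\beta$ with probability at most $(\beta+\sqrt\delta)^L$ (Hoory, Linial, & Wigderson, 2006, Theorem 3.6).

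A *block* $B$ is a walk of $L=\lceil4\sqrt{\log N}\rceil$ steps. Let $V_B$ be the union of the scopes of the constraints that it visits. A *group* is any tuple $G=(w,B_1,\dots,B_q)$ of a constraint and $q$ blocks. Let $A_G$ be the set of assignments to $V_w\cup V_{B_1}\cup\dots\cup V_{B_q}$ that satisfy $w$. Since $\delta^{-L}=N^{O(1)}$, there are at most $N^{C_0}$ pairs $(G,a)$ with $a\in A_G$, where $C_0$ does not depend on $k$.

Put $\ell=\lceil2k\ln N\rceil$. For a set $T$ of such pairs, define
$$\Lambda_T(B)=\{a|_{V_B}:\ (G,a)\in T,\ B\text{ occurs in }G\}.$$
Call $B$ *short* if $|\Lambda_T(B)|\le\ell$.

**Lemma 3** *Suppose that $\mathrm{val}(\Psi)\le\delta$ and that $T$ contains a pair $(G,a)$ for every group $G$. Then at most a fraction $1/N$ of the blocks are short.*

**Proof:** Let $W'$ be the set of constraints visited by short blocks. For each position $v$ in the scope of such a constraint, fix a short block $B_v$ with $v\in V_{B_v}$. Put $\Lambda(v)=\{b(v):b\in\Lambda_T(B_v)\}$, a list of size at most $\ell$.

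Given $w\in W'$, form a group from $w$ and the blocks $B_v$ for $v\in V_w$, padding it if needed. Its assignment in $T$ satisfies $w$ and takes a value in $\Lambda(v)$ at each $v\in V_w$. By (1), the density of $W'$ is at most $\ell^q\delta\le\sqrt\delta$. Short blocks are walks inside $W'$, so their fraction is at most $(2\sqrt\delta)^L\le\delta^{L/4}\le1/N$. □

We also need, for each block, a family of colorings $h:\Sigma^{V_B}\to\{1,\dots,k\}$ such that, for every color $j$,
$$\Pr_h[j\notin h(\Lambda)]\le2/N\qquad\text{whenever }|\Lambda|\ge\ell.\tag{4}$$
Give each assignment $\kappa=\lceil\log k\rceil$ bits, and map these onto the colors. Draw the bits from a sample space in which any $\kappa\ell$ of them are within statistical distance $1/N$ of uniform. Naor and Naor (1993) construct such a space in time polynomial in $2^{\kappa\ell}$, $N$, and the number of bits. This is polynomial in $N$ for fixed $k$. The probability in (4) is at most $(1-1/(2k))^\ell+1/N\le2/N$. We use the same sample space for all blocks.

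The variables are $z_{i,j,G,a}$, for $1\le i\le k-1$, $1\le j\le k$, and $a\in A_G$. Thus $n\le k^2N^{C_0}$. The sample is as follows.

- There is a positive example for each tuple $(B_i,h_i)_{i<k}$ of blocks and colorings. In it, $z_{i,j,G,a}=0$ exactly when $B_i$ occurs in $G$ and $h_i(a|_{V_{B_i}})=j$.
- There is a negative example for each positive example and each tuple $(i_j,G_j)_{j\le k}$. It is obtained from the positive example by setting $z_{i_j,j,G_j,a}=0$ for all $j$ and all $a\in A_{G_j}$.

For fixed $k$, the construction takes polynomial time.

• Suppose that $\sigma$ satisfies $\Psi$, and let $\sigma_G\in A_G$ denote its restrictions. Put $t_j=\bigwedge_{i,G}z_{i,j,G,\sigma_G}$. Every $t_j$ is false on every negative example. On a positive example, $t_j$ is false only if $j=h_i(\sigma|_{V_{B_i}})$ for some $i$. This excludes at most $k-1$ colors, so $t_1\vee\dots\vee t_k$ is consistent.

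• Suppose that $\mathrm{val}(\Psi)\le\delta$. Let $t$ be a term of a consistent DNF, true on some positive example $o$. Let $T_{ij}$ be the set of pairs $(G,a)$ such that $z_{i,j,G,a}$ occurs unnegated in $t$.

We claim that, for some $j$, each of the sets $T_{1j},\dots,T_{k-1,j}$ contains a pair for every group. Otherwise, choose for each $j$ an index $i_j$ and a group $G_j$ missed by $T_{i_jj}$. The corresponding negative example differs from $o$ only by new zeros, on variables that do not occur unnegated in $t$. It therefore satisfies $t$, contrary to consistency.

Fix such a $j$. A positive example satisfies $t$ only if $j\notin h_i(\Lambda_{T_{ij}}(B_i))$ for every $i$. For a uniform positive example these $k-1$ events are independent. By Lemma 3 and (4), each has probability at most $3/N$. A consistent DNF thus needs at least $(N/3)^{k-1}$ terms. For large $N$ this exceeds $n^{c(k-1)}$ with $c=1/(2C_0)$. □
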